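\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Kolmogorov-Chentsov theorem on metric spaces with polynomial covering numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer and Urusov proved a Kolmogorov-Chentsov theorem, with a moment bound for the H\"older constant, for processes with values in an arbitrary metric space. The index set is a totally bounded metric space whose covering numbers grow at most polynomially. We give a short, self-contained proof of their theorem, with the same assumptions and the same conclusions. It uses neither chaining nor Talagrand's pair reduction lemma. Increments between nearby points of a net are bounded by explicit weighted averages, and the H\"older constant on a finite set is bounded by moving a maximizing pair to a single net.

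\smallskip
\emph{Keywords}: Kolmogorov-Chentsov theorem, H\"older-continuous modification, covering numbers, non-doubling metric spaces.
\end{abstract}

\section{Introduction and main result}\label{sec:intro}

Consider a totally bounded metric space $(\Theta,d)$ of diameter $\Delta$. For $\eta>0$, write $N(\Theta,d,\eta)$ for the least number of closed balls of radius $\eta$ in $\Theta$ whose union is $\Theta$. The only geometric hypothesis will be that, for some constants $C,t>0$,
\begin{equation}\label{eq:cover}
N(\Theta,d,\eta)\le C\eta^{-t}\quad\text{for all }\eta\in\,]0,\Delta].
\end{equation}
Let $(\cX,d_\cX)$ be a second metric space, and let $(X_x)_{x\in\Theta}$ be a family of Borel random elements of $\cX$ on a probability space $(\Omega,\cF,\MP)$. Since $\cX$ need not be separable, we require that
\begin{equation}\label{eq:meas}
(X_x,X_y)\colon\Omega\to\cX^2\text{ is Borel measurable for all distinct }x,y\in\Theta.
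\end{equation}
Our purpose is a short proof of the following result of Kr\"atschmer and Urusov \cite[Theorem~1.1]{KU}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:cover} and \eqref{eq:meas} hold and that, for some $M,p>0$ and $q>t$,
\begin{equation}\label{eq:moment}
\EEE\big[d_\cX(X_x,X_y)^p\big]\le M\,d(x,y)^q\quad\text{for all }x,y\in\Theta.
\end{equation}
Let $\beta\in\,]0,(q-t)/p[$. Then there is a finite constant $\overline L$, depending only on $\Delta,C,t,p,q,\beta$, such that every at most countable set $D\subseteq\Theta$ with at least two points satisfies
\begin{equation}\label{eq:holder}
\EEE\Bigg[\sup_{\substack{x,y\in D\\ x\ne y}}\frac{d_\cX(X_x,X_y)^p}{d(x,y)^{\beta p}}\Bigg]\le M\,\overline L.
\end{equation}
If $\cX$ is complete, then $(X_x)_{x\in\Theta}$ has a modification which satisfies \eqref{eq:meas} and each of whose paths is H\"older-continuous of every order $\beta\in\,]0,(q-t)/p[$.
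\end{theorem}

An explicit value of $\overline L$ is given in \eqref{eq:constant} below.

\begin{remark}\label{rem:meas}
The diagonal map $\cX\to\cX^2$ is continuous, so the measurability in \eqref{eq:meas} also holds for $x=y$. We abbreviate
\[
\rho(x,y):=d_\cX(X_x,X_y).
\]
By \eqref{eq:meas}, each $\rho(x,y)$ is a real random variable. For fixed $\omega\in\Omega$, the function $\rho$ is a pseudometric on $\Theta$.
\end{remark}

For $\Theta=[0,1]^m$, the classical argument (see \cite[Theorem~I.2.1]{RY}) sums \eqref{eq:moment} over neighbouring points of a dyadic grid and then chains through the grids. It depends on the number of neighbouring pairs being comparable to the number of points. Cox and van Winden \cite[Theorems~7.1 and~8.2]{CvW} obtain a short proof by chaining on metric spaces under an additional doubling assumption. Under \eqref{eq:cover} alone, a net with $N$ points may contain of the order of $N^2$ neighbouring pairs (see Section~\ref{sec:example}). Summing over all of them leads to $2t$ in place of $t$.

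The proof in \cite{KU} overcomes this with Talagrand's pair reduction lemma (\cite[Lemma~B.2.7]{Tal}, \cite[Lemma~6.1]{KU}). There, balls of suitably selected radii are removed one after another to produce a small set of pairs that controls all the others. This construction is combined with a chaining estimate along a family of compatible projections \cite[Lemma~6.2]{KU}. The outcome is a bound on the modulus of continuity \cite[Lemma~1.1]{KU}, which is then summed over scales \cite[Proposition~6.1]{KU}. The Lean formalization \cite{DLMP} is based on \cite{KU}. Another line of work that needs no doubling assumption uses majorizing measures. Kwapie\'n and Rosi\'nski \cite{KR} and Bednorz \cite{Bed} obtain H\"older estimates for real-valued processes in this way, the latter by composing averaging operators over balls of variable radii.

Our proof has two ingredients. The first is the following estimate at one scale, which takes the place of pair reduction. It does not involve \eqref{eq:cover}.

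\begin{lemma}\label{lem:scale}
Suppose that \eqref{eq:meas} holds and that \eqref{eq:moment} holds with some $M,p,q>0$. Let $T\subseteq\Theta$ be a finite set with $N\ge1$ points. Then, for all real $\delta>0$ and $k\ge q$,
\[
\EEE\Bigg[\max_{\substack{x,y\in T\\ d(x,y)\le\delta}}\rho(x,y)^p\Bigg]\le 2^pe^2M\,(k\delta)^q\,N^{1+q/k}.
\]
\end{lemma}

To prove it, we average the triangle inequality $\rho(x,y)\le\rho(x,u)+\rho(y,u)$ over $u\in T$, with weights proportional to $(k\delta+d(x,u))^{-k}$. One large, fixed $k$ suffices for Theorem~\ref{thm:main}. The choice $k=q+\ln N$ gives $N^{q/k}\le e^q$, so for $N\ge2$ the lemma also recovers the order $N(\ln N)^q\delta^q$ that pair reduction yields in \cite{KU}.

The second ingredient takes the place of chaining. On a finite set, the H\"older constant of a path is attained at some pair of points. Moving both points by a small fraction of their distance preserves at least half of the increment, because the pair is extremal. Hence the H\"older constant is controlled by one increment on one net. No sum of increments over scales is raised to the power $p$, so all $p>0$ are treated at once.

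Both devices have precedents. Bounding increments by averages goes back at least to Garsia, Rodemich and Rumsey \cite{GRR}, and it underlies \cite{KR,Bed}. Normalized high powers of distance functions serve as partitions of unity in the theory of Lipschitz extension (see \cite{JLS,Bas}). The comparison \eqref{eq:compare} of the normalized weights is the same computation as for the exponential mechanism of McSherry and Talwar \cite{MT}. The extremal pair argument is the H\"older analogue of the usual way to estimate an operator norm on a net \cite[Lemma~4.4.1]{Ver}. The passage from \eqref{eq:holder} to a modification is standard. The contribution of this note is the proof obtained by combining these ideas, and no result from the works just cited is used in it.

\medskip
Section~\ref{sec:example} illustrates the difficulty that Lemma~\ref{lem:scale} resolves and is not needed afterwards. Section~\ref{sec:proofs} contains the complete proofs of Lemma~\ref{lem:scale} and Theorem~\ref{thm:main}.

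\section{Example: A space with many neighbouring pairs}\label{sec:example}

Let $\Theta$ be the disjoint union of sets $S_n$, $n\ge1$, where $S_n$ has $2^n$ points. For distinct $x\in S_m$ and $y\in S_n$, put $d(x,y):=\max\{2^{-m},2^{-n}\}$. This defines a metric with $\Delta=1/2$. If $2^{-n}\le\eta<2^{-n+1}$, then one ball of radius $\eta$ covers $\bigcup_{m\ge n}S_m$, and $2^n-2$ points remain. Thus \eqref{eq:cover} holds with $C=2$ and $t=1$.

A ball of radius less than $2^{-n}$ that meets $S_n$ is a single point. So $\Theta$ is not doubling, and every net of mesh less than $2^{-n}$ contains all of $S_n$. Summing \eqref{eq:moment} over the pairs in $S_n$ gives the bound $M\,2^n(2^n-1)\,2^{-nq}$, which tends to zero only if $q>2$. Lemma~\ref{lem:scale}, with $T=S_n$ and $\delta=2^{-n}$, gives a constant multiple of $2^{n(1+q/k-q)}$. For any $q>1$, this tends to zero once $k$ is large enough.

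\section{Proofs}\label{sec:proofs}

We keep the notation of Section~\ref{sec:intro}.

\subsection{Proof of Lemma~\ref{lem:scale}}

For $x,u\in T$, define
\[
w_x(u):=\Big(1+\frac{d(x,u)}{k\delta}\Big)^{-k},\qquad
Z_x:=\sum_{u\in T}w_x(u),\qquad
\mu_x(u):=\frac{w_x(u)}{Z_x}.
\]
Each $\mu_x$ is a deterministic probability vector on $T$. Consider the random averages
\[
G_x:=\sum_{u\in T}\mu_x(u)\,\rho(x,u)^p.
\]

Let $x,y\in T$ be distinct with $d(x,y)\le\delta$. The triangle inequality gives
\[
k\delta+d(y,u)\le(1+1/k)\big(k\delta+d(x,u)\big),
\]
so $w_x(u)\le(1+1/k)^k\,w_y(u)\le e\,w_y(u)$. Exchanging $x$ and $y$ and summing over $u$, we also get $Z_y\le eZ_x$. Hence
\begin{equation}\label{eq:compare}
\mu_x(u)\le e^2\mu_y(u)\quad\text{for all }u\in T.
\end{equation}
Now average the inequality $\rho(x,y)^p\le2^p\big(\rho(x,u)^p+\rho(y,u)^p\big)$ over $u$ with respect to $\mu_x$. By \eqref{eq:compare},
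\begin{equation}\label{eq:average}
\rho(x,y)^p\le2^p\big(G_x+e^2G_y\big)\le2^pe^2\sum_{z\in T}G_z.
\end{equation}
The right-hand side does not depend on $x$ and $y$, so it bounds the maximum in the lemma.

For $z,u\in T$ we have $Z_z\ge w_z(z)=1$, and therefore
\[
\mu_z(u)\,d(z,u)^k\le w_z(u)\,d(z,u)^k\le(k\delta)^k.
\]
Using \eqref{eq:moment} and then Jensen's inequality for the concave function $s\mapsto s^{q/k}$, we find
\[
\EEE[G_z]\le M\sum_{u\in T}\mu_z(u)\,d(z,u)^q
\le M\Big(\sum_{u\in T}\mu_z(u)\,d(z,u)^k\Big)^{q/k}
\le M(k\delta)^qN^{q/k}.
\]
Summing over the $N$ points $z\in T$ and using \eqref{eq:average} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\Theta$ has at least two points, so that $0<\Delta<\infty$. Since $\beta p<q-t$, we can fix $k\ge q$, depending only on $t,p,q,\beta$, such that
\[
\gamma:=q-\beta p-t(1+q/k)>0.
\]
Put $\kappa:=4^{-1/\beta}<1$, $C_1:=C(2/\kappa)^t$ and $\delta_n:=2^{-n}\Delta$ for $n\ge1$.

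\medskip\noindent
\emph{The moment bound.}
By monotone convergence, it is enough to prove \eqref{eq:holder} for finite $D$. By \eqref{eq:cover}, we can cover $\Theta$ with at most $C_1\delta_n^{-t}$ balls of radius $\kappa\delta_n/2$. Pick one point of $D$ from each of these balls that meets $D$. This gives a deterministic set $T_n\subseteq D$ with at most $C_1\delta_n^{-t}$ points, and every point of $D$ lies within distance $\kappa\delta_n$ of $T_n$. Define the finite random variables
\[
H:=\max_{\substack{x,y\in D\\ x\ne y}}\frac{\rho(x,y)}{d(x,y)^\beta},\qquad
Y_n:=\max_{\substack{u,v\in T_n\\ d(u,v)\le4\delta_n}}\rho(u,v).
\]

Fix $\omega\in\Omega$ and a pair $x,y$ at which the maximum $H$ is attained. Choose $n\ge1$ with $\delta_n<d(x,y)\le2\delta_n$, and choose $u,v\in T_n$ with $d(x,u)\le\kappa\delta_n$ and $d(y,v)\le\kappa\delta_n$. Then $d(u,v)\le4\delta_n$. Since $u\in D$ and $\kappa^\beta=1/4$,
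\[
\rho(x,u)\le H\,(\kappa\delta_n)^\beta\le\tfrac14H\,d(x,y)^\beta=\tfrac14\rho(x,y).
\]
In the same way, $\rho(y,v)\le\frac14\rho(x,y)$. The triangle inequality now yields $\rho(x,y)\le2\rho(u,v)\le2Y_n$, whence $H\le2\delta_n^{-\beta}Y_n$. The index $n$ depends on $\omega$, but in all cases
\[
H^p\le2^p\sum_{n\ge1}\delta_n^{-\beta p}\,Y_n^p.
\]
Take expectations and apply Lemma~\ref{lem:scale} with $T=T_n$ and $\delta=4\delta_n$:
\[
\EEE[H^p]\le4^pe^2M\sum_{n\ge1}\delta_n^{-\beta p}\,(4k\delta_n)^q\,\big(C_1\delta_n^{-t}\big)^{1+q/k}.
\]
The total exponent of $\delta_n$ is $\gamma$, and $\sum_{n\ge1}\delta_n^\gamma=\Delta^\gamma/(2^\gamma-1)$. This proves \eqref{eq:holder} with
\begin{equation}\label{eq:constant}
\overline L=4^pe^2\,(4k)^q\,C_1^{1+q/k}\,\frac{\Delta^\gamma}{2^\gamma-1}.
\end{equation}

\medskip\noindent
\emph{The modification.}
Let $\cX$ be complete. As $\Theta$ is totally bounded, it has an at most countable dense subset $D$. Let $A\in\cF$ be the event that the supremum in \eqref{eq:holder} is finite for every rational $\beta\in\,]0,(q-t)/p[$. Then $\MP(A)=1$. Since $\Delta<\infty$, for $\omega\in A$ the map $D\ni x\mapsto X_x(\omega)$ is H\"older-continuous of every order in $]0,(q-t)/p[$. By completeness, it has a unique continuous extension $\Theta\ni x\mapsto\widetilde X_x(\omega)$, and this extension has the same H\"older constants. For $\omega\notin A$, put $\widetilde X_x(\omega):=a$, where $a\in\cX$ is fixed. All paths of $\widetilde X$ then have the asserted regularity.

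Let $x,y\in\Theta$, and take sequences $x_j\to x$ and $y_j\to y$ in $D$. The pair $(\widetilde X_{x_j},\widetilde X_{y_j})$ equals $(X_{x_j},X_{y_j})$ on $A$ and is constant off $A$, so it is Borel measurable by \eqref{eq:meas} and Remark~\ref{rem:meas}. These pairs converge everywhere to $(\widetilde X_x,\widetilde X_y)$. A pointwise limit of Borel measurable maps into a metric space is Borel measurable, as one sees by composing with the distance to a closed set. Thus $\widetilde X$ satisfies \eqref{eq:meas}, and each $\widetilde X_x$ is a Borel random element.

Finally, $d_\cX(X_x,\widetilde X_{x_j})$ equals $\rho(x,x_j)$ on $A$ and $d_\cX(X_x,a)$ off $A$. It is therefore measurable, and so is its pointwise limit $d_\cX(X_x,\widetilde X_x)$. Fatou's lemma and \eqref{eq:moment} give
\[
\EEE\big[d_\cX(X_x,\widetilde X_x)^p\big]\le\liminf_{j\to\infty}\EEE\big[\rho(x,x_j)^p\big]\le\lim_{j\to\infty}M\,d(x,x_j)^q=0.
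\]
Hence $\widetilde X_x=X_x$ almost surely for every $x\in\Theta$.\qed

\end{document}
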